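\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\W}{\mathcal{W}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\me}{\mathrm{me}}
\newcommand{\Er}{E_{\mathrm{r}}}
\newcommand{\Esp}{E_{\mathrm{sp}}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{The Petz-Augustin Capacity and the Limits of\\ Approximating the Reliability Function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Algorithms for the Petz-Augustin capacity compute the reliability function of a classical-quantum channel above the critical rate. We ask how well this function can be approximated at arbitrary rates. Consider channels whose output states have full rank, and let $e^{-L}$ be the smallest output eigenvalue. We show that the capacities of orders in $[1/2,1)$ determine the reliability function at every positive rate to within a factor of $4(L+2)$. We then prove two nearly matching lower bounds, both for classical channels with positive rational transition probabilities. First, under the exponential time hypothesis, no polynomial-time algorithm achieves a factor of $O(L/(\log L)^{1+\beta})$ for any $\beta>0$. Second, if the sender and the receiver may share maximally entangled states of any finite dimension, then the factor $4(L+2)$ remains valid, but no algorithm achieves $O(L/(\log L)^{1+\beta})$, whatever its running time. In particular, with this assistance, the reliability function of a point-to-point discrete memoryless channel is uncomputable. Both lower bounds rest on a converse of Elias type that also applies to such assisted codes.
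\end{abstract}

\section{Introduction}
\label{sec:intro}

Below the capacity of a memoryless channel, the error probability of the best code decays exponentially in the blocklength. The exponent, as a function of the rate, is the reliability function. It lies between the random-coding and sphere-packing exponents, which agree above the critical rate \cite{Gallager1965,SGB1967}. The same is now known for classical-quantum (CQ) channels, where both exponents are expressed through the Petz-Augustin capacity \cite{Dalai2013,LiYang2025,Renes2025,ChengLiu2025}.

This connection motivated Chu, Tseng, and Li \cite{CTL2026} to design algorithms for the Petz-Augustin capacity of orders in $[1/2,1)$. Their algorithms evaluate the random-coding exponent, and hence the reliability function at high rates. At lower rates, no general formula for the reliability function is known, even for classical channels. One may hope that some other tractable quantity describes it there, at least up to a constant factor.

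We show that, under the exponential time hypothesis (ETH), no quantity computable in polynomial time does. In the worst case, the random-coding exponent is already nearly the best efficient approximation. For codes assisted by maximally entangled states, we reach the same conclusion unconditionally and against all algorithms.

\subsection{Problem Formulation}

Let $\W$ be a CQ channel from $[n]\coloneqq\{1,\dots,n\}$ to the set $\mathcal{D}_d$ of $d\times d$ density matrices. We call it \emph{classical} if its outputs are diagonal. We assume throughout that the outputs have full rank, and set
\[
L\coloneqq-\log\min_{j\in[n]}\lambda_{\min}(\W(j)).
\]
For a classical channel, $e^{-L}$ is the smallest transition probability.

A code with blocklength $N$ and $M$ messages may use a maximally entangled state on $\mathbb{C}^b\otimes\mathbb{C}^b$. To send the message $m$, the sender measures her half and transmits the outcome $x\in[n]^N$. Write $\{A^m_x\}_x$ for the transpose of her positive operator-valued measure (POVM). The receiver then holds
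\begin{equation}
\label{eq:state}
\omega_m=\frac1b\sum_{x\in[n]^N}A^m_x\otimes\W(x_1)\otimes\dots\otimes\W(x_N).
\end{equation}
He decodes with a POVM $\{D_m\}_m$, and the error probability is $P_{\mathrm e}=1-\frac1M\sum_m\Tr[\omega_mD_m]$. The case $b=1$ gives the ordinary, \emph{unassisted} codes. The reliability function is
\[
E(R)\coloneqq\limsup_{N\to\infty}-\frac1N\log\inf P_{\mathrm e},
\]
where the infimum is over unassisted codes with $M=\lceil e^{NR}\rceil$. We define $E^{\me}(R)$ in the same way with all finite $b$ allowed, and call these codes \emph{assisted}. Both functions are non-increasing in $R$.

Let $F$ be $E$ or $E^{\me}$. A deterministic algorithm is a \emph{$\phi$-approximation} of $F$ if, given a channel with rational entries and a rational $R>0$, it outputs a rational $\hat E\geq0$ such that
\begin{equation}
\label{eq:approx}
\hat E\leq F(R)\leq\phi(L)\,\hat E+1 .
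\end{equation}
It is a \emph{weak $\phi$-approximation} if it only guarantees $\hat E\leq F(R)$ and $F(R+1)\leq\phi(L)\hat E+1$. Our lower bounds hold for weak approximations, so they tolerate an error of one nat in both the exponent and the rate.

\subsection{Main Results}

\subsubsection{Approximation by the Petz-Augustin Capacity}
Theorem~\ref{thm:upper} shows that the random-coding exponent $\Er$ of every CQ channel with full-rank outputs satisfies
\[
\Er(R)\leq E(R)\leq E^{\me}(R)\leq4(L+2)\,\Er(R),\qquad\forall R>0.
\]
This yields a polynomial-time $4(L+2)$-approximation of both $E$ and $E^{\me}$.

\subsubsection{Hardness for Unassisted Codes}
Fix $\beta>0$ and a positive function $\phi$ with
\begin{equation}
\label{eq:phi}
\phi(L)=O\!\left(\frac{L}{(\log L)^{1+\beta}}\right)\quad\text{as }L\to\infty .
\end{equation}
Theorem~\ref{thm:eth} shows that, under ETH, $E$ has no polynomial-time weak $\phi$-approximation, even for classical channels. Thus, under ETH, the best polynomial-time approximation factor is $L$ up to a factor of $(\log L)^{1+o(1)}$. In particular, no constant factor is achievable.

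\subsubsection{Uncomputability for Assisted Codes}
Theorem~\ref{thm:uncomputable} shows that $E^{\me}$ has no weak $\phi$-approximation at all, again for classical channels. No complexity assumption is needed. Consequently, no expression that an algorithm can evaluate, single-letter or otherwise, equals $E^{\me}$ or approximates it within a constant factor. This contrasts with the capacity of the same channels, which the assistance does not change and the Blahut-Arimoto algorithm computes. The theorem concerns maximally entangled states; we do not prove it for arbitrary shared states.

The main difficulty in both lower bounds is that a code may have arbitrarily large blocklength, and so may perform well without containing a solution to the hard problem encoded in the channel. Lemma~\ref{lem:converse} overcomes this. From any very reliable code, it extracts one coordinate in which two random codewords are often easy to distinguish, although they rarely agree. We round this coordinate to a dense subgraph in the unassisted case, and to an entangled strategy for a game in the assisted case.

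\section{Related Work}

Arimoto \cite{Arimoto1976} gave an algorithm for the classical random-coding exponent. For CQ channels, non-asymptotic guarantees for computing the Petz-Augustin capacity are due to Chu et al.\ \cite{CTL2026} and Lai and Cheng \cite{LaiCheng2026}. Chu and Li \cite{ChuLi2026} later obtained an error of $O(\log(n)/(\alpha T))$ after $T$ iterations for every order $\alpha\in(0,1)$. These works evaluate bounds on the reliability function. Our lower bounds concern the function itself.

The closest earlier work is that of Boche and Deppe \cite{BocheDeppe2021}. They proved that the reliability function is not Turing computable when the transition probabilities are computable real numbers that may vanish. In that model, even the sphere-packing exponent is uncomputable. Our channels have positive rational entries, their sphere-packing exponent is computable, and our results exclude coarse approximations. We are not aware of an earlier result that rules out constant-factor approximation of $E$ or $E^{\me}$ for such channels.

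Hardness is also known for coding over a single channel use \cite{BarmanFawzi2018}, for channels with memory \cite{Elkouss2018}, and for multiple-access channels \cite{Leditzky2020}. Entanglement can help in zero-error coding over classical channels \cite{CLMW2010}. The associated quantum independence number \cite{MR2016} is known to be undecidable; see \cite{MSS2025} for a gapped version. That number describes one channel use and does not bound the performance of long codes from above.

Our converse follows the Elias strategy of restricting a code and then averaging over pairs of codewords. Blahut \cite{Blahut1977} and Dalai \cite{Dalai2015} developed such bounds for unassisted codes; their averaging steps use a concavity property of the distance that our channels need not have. We instead choose the restriction as in the spread-set argument for sunflowers \cite{ALWZ2021}. We apply it to pairs of codewords, which is what allows assisted codes to be treated. The resulting optimization is over the completely positive semidefinite cone \cite{LP2015}.

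\section{Preliminaries}
\label{sec:prelim}

We fix notation and state the external results on which the proofs rely.

\subsection{Notations}
Logarithms are natural unless a base is shown. We write $\norm{\cdot}_2$ for the Euclidean and Frobenius norms, $X^*$ for the adjoint, $X_+$ for the positive part of a Hermitian matrix, and $\leq$ for the positive semidefinite order. Graphs are simple, and $u\sim v$ denotes adjacency; in particular, $u\not\sim u$. Sums over pairs of vertices are over ordered pairs. A \emph{coloring} $\chi$ gives different colors to adjacent vertices.

\subsection{Error Exponents}
For $\alpha\in(0,1)$, let $D_\alpha(A\|Q)\coloneqq\frac{1}{\alpha-1}\log\Tr[A^\alpha Q^{1-\alpha}]$. The Petz-Augustin capacity has the two expressions (see \cite{CTL2026})
\begin{equation}
\label{eq:capacity}
C_\alpha=\max_p\min_{Q\in\mathcal D_d}\sum_jp[j]D_\alpha(\W(j)\|Q)
=\max_p\frac{\alpha}{\alpha-1}\log\Tr\Big[\Big(\sum_jp[j]\W(j)^\alpha\Big)^{1/\alpha}\Big],
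\end{equation}
where $p$ ranges over probability vectors. It is non-decreasing in $\alpha$ and lies in $[0,\log d]$. Define
\[
\Er(R)\coloneqq\sup_{\alpha\in[1/2,1)}\frac{1-\alpha}{\alpha}(C_\alpha-R),\qquad
\Esp(R)\coloneqq\sup_{\alpha\in(0,1)}\frac{1-\alpha}{\alpha}(C_\alpha-R).
\]

\begin{lemma}
\label{lem:known}
For all $R>0$, we have $0\leq\Er(R)\leq E(R)\leq E^{\me}(R)\leq\Esp(R)$.
\end{lemma}

The random-coding bound is proved in \cite{LiYang2025,Renes2025,ChengLiu2025}. The last inequality follows from \cite[Theorem~4.1]{OTB2024}, which identifies $\Esp$ as the exponent of the larger class of activated non-signaling codes.

\subsection{Dense Subgraphs}
ETH asserts that 3-SAT on $m$ variables cannot be decided in time $2^{o(m)}$. The \emph{density} of a set of $K\geq2$ vertices is the number of edges it spans, divided by $\binom K2$.

\begin{lemma}[Manurangsi {\cite[Theorem~1]{Manurangsi2017}}]
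\label{lem:dks}
There is a constant $c_0>0$ such that, under ETH, no polynomial-time algorithm, given an $n$-vertex graph and $K\leq n$, distinguishes the following cases: the graph has a $K$-clique; every set of $K$ vertices has density at most $n^{-1/(\log\log n)^{c_0}}$.
\end{lemma}

\subsection{Entangled Games}
In a game, two players receive random questions $c,c'$ and return answers $a,a'\in\mathcal A$, which a predicate accepts or rejects. All sets are finite, and $|\mathcal A|\geq2$. The \emph{value} is the supremum of the acceptance probability over finite-dimensional entangled strategies. A game is \emph{free} if the two questions are independent and uniform on a common set.

\begin{lemma}[Ji et al.\ {\cite[Section~12]{JNVWY2020}}]
\label{lem:mip}
There is an algorithm that maps a Turing machine to an explicitly described game, with disjoint question sets $\mathcal Q_1,\mathcal Q_2$, such that the following hold.
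\begin{enumerate}
\item If the machine does not halt, the value is at most $1/2$.
\item If it halts, there are projective measurements $\{P^c_a\}_{a\in\mathcal A}$, $c\in\mathcal Q_1\cup\mathcal Q_2$, on some $\mathbb C^b$ such that $P^c_aP^{c'}_{a'}=0$ whenever $(c,c')$ has positive probability and $(c,c',a,a')$ is rejected.
\end{enumerate}
\end{lemma}

In the halting case, \cite{JNVWY2020} provides a perfect finite-dimensional ``PCC'' strategy. Its measurements are projective, and its state satisfies $(P\otimes I)\psi=(I\otimes P)\psi$ for every measurement operator $P$. Hence each $P$ preserves the support of the first marginal of $\psi$. For a rejected tuple as above, $(P^c_aP^{c'}_{a'}\otimes I)\psi=(P^c_a\otimes P^{c'}_{a'})\psi=0$. Restricting to the support gives the second item.

In the \emph{$r$-fold repetition} of a game, the players receive $r$ independent question pairs at once and must win all $r$ rounds.

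\begin{lemma}[Jain, Pereszl\'enyi, and Yao \cite{JPY2014}]
\label{lem:jpy}
There is a constant $c_1>0$ such that, if a free game has value at most $1-\zeta$, then its $r$-fold repetition has value at most $\exp(-c_1\zeta^3r/\log|\mathcal A|)$.
\end{lemma}

\section{Approximating the Reliability Function}
\label{sec:upper}

Lemma~\ref{lem:orders} controls the capacities of small order by the capacity of order $1/2$. Theorem~\ref{thm:upper} turns this into an approximation guarantee.

\begin{lemma}
\label{lem:orders}
For every $\alpha\in(0,1)$, we have $\frac{1-\alpha}{\alpha}C_\alpha\leq4(L+2)C_{1/2}$.
\end{lemma}

The proof, given in Appendix~\ref{app:orders}, uses the standard comparison between relative entropy and Hellinger distance under a bounded likelihood ratio.

\begin{theorem}
\label{thm:upper}
For every CQ channel with full-rank outputs and every $R>0$,
\[
\Er(R)\leq E(R)\leq E^{\me}(R)\leq4(L+2)\,\Er(R).
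\]
Moreover, $E$ and $E^{\me}$ have a polynomial-time $4(L+2)$-approximation.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:known}, it suffices to bound the positive terms with $\alpha<1/2$ in the definition of $\Esp(R)$. For such a term, $R<C_\alpha\leq C_{1/2}$, so Lemma~\ref{lem:orders} gives
\[
\frac{1-\alpha}{\alpha}(C_\alpha-R)
\leq\frac{1-\alpha}{\alpha}C_\alpha\Big(1-\frac{R}{C_{1/2}}\Big)
\leq4(L+2)(C_{1/2}-R)\leq4(L+2)\Er(R).
\]

For the algorithm, take $\varepsilon\leq1/(8L+16)$ and an integer $J\geq\log(d)/\varepsilon$. For $0<i<J$, set $s_i=i/J$ and $\alpha_i=1/(1+s_i)$, and compute $\hat C_i\in[C_{\alpha_i}-\varepsilon,C_{\alpha_i}]$. Output
\[
\hat E=\max\big\{0,\ \max_is_i(\hat C_i-R)\big\}.
\]
Rounding $s=(1-\alpha)/\alpha$ down to the grid $\{0,s_1,\dots,s_{J-1}\}$ lowers a positive term $s(C_\alpha-R)$ by at most $\log(d)/J$, by the monotonicity of $C_\alpha$. Thus $\hat E\leq\Er(R)\leq\hat E+2\varepsilon$, which implies \eqref{eq:approx}.

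For rational inputs, $L$ is polynomially bounded in the input length. The trace in \eqref{eq:capacity} is convex in $p$, lies in $[1/d,1]$ for these orders, and can be evaluated to any precision in polynomial time. The ellipsoid method \cite{GLS1988} therefore computes all the $\hat C_i$ in polynomial time.
\end{proof}

Alternatively, with $\varepsilon=1/(8L+16)$ and exact gradients, each $\hat C_i$ is obtained by $O(L\log n)$ outer iterations of the Blahut-Arimoto-type algorithm of \cite{CTL2026}.

\section{Encoding Graphs as Channels}
\label{sec:graphs}

We now associate a classical channel with a graph. First, Lemma~\ref{lem:direct} shows that a large clique gives very reliable codes. Second, Lemma~\ref{lem:converse} bounds the reliability of all codes by a single-letter quantity. Finally, Corollary~\ref{cor:gap} fixes the parameters.

\subsection{The Channel}
Let $G$ be a graph on $[n]$, $n\geq2$. There is one output symbol $\{u,v\}$ for each unordered non-adjacent pair, including the pairs with $u=v$. There is also one output symbol $(u,v)$ for each ordered adjacent pair. Hence $n<d\leq n^2$. Set
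\[
S_u\coloneqq\big\{\{u,v\}:u\not\sim v\big\}\cup\big\{(u,v):u\sim v\big\}.
\]
Then $|S_u|=n$, and $S_u\cap S_v=\emptyset$ if and only if $u\sim v$.

For an integer $\ell\geq\log_2n$, put $\eta=2^{-\ell}$ and $\Lambda=\log(1/\eta)$. The channel $\W_{G,\ell}$ has transition probabilities
\begin{equation}
\label{eq:channel}
W(y\,|\,u)=\begin{cases}1/Z,&y\in S_u,\\ \eta/Z,&y\notin S_u,\end{cases}
\qquad Z=n+(d-n)\eta\in[n,2n].
\end{equation}
They are positive and rational, and $L=\Lambda+\log Z$.

\subsection{Codes from Cliques}
Following \cite{MR2016}, a \emph{quantum $K$-clique} is a family of projective measurements $\{P^c_u\}_{u\in[n]}$, $c\in[K]$, on some $\mathbb C^b$ such that $P^c_uP^{c'}_v=0$ whenever $c\neq c'$ and $u\not\sim v$. For $b=1$, this is an ordinary $K$-clique.

\begin{lemma}
\label{lem:direct}
Let $\gamma\in(0,1)$ and $0<R\leq(1-\gamma)\log K-\log2$. If $G$ has a $K$-clique, then $\W_{G,\ell}$ satisfies
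\[
E(R)\geq\frac\gamma2(\Lambda-\log n)-\log2 .
\]
If $G$ has a quantum $K$-clique, the same bound holds for $E^{\me}(R)$.
\end{lemma}

The code concatenates the zero-error protocol of \cite{CLMW2010} with a Gilbert-Varshamov code; see Appendix~\ref{app:direct}.

\subsection{A Converse for All Blocklengths}
Fix a coloring $\chi$ of $G$ and a real number $k\geq1$. Consider positive semidefinite matrices $Q_1,\dots,Q_n$ of any common size that satisfy
\begin{equation}
\label{eq:feasible}
\sum_{u,v}\Tr[Q_uQ_v]=1,\qquad\sum_{\chi(u)=\chi(v)}\Tr[Q_uQ_v]\leq\frac1k .
\end{equation}
They describe a random pair of vertices whose colors rarely agree. Let $\delta^{\me}(k)$ be the supremum of $\sum_{u\sim v}\Tr[Q_uQ_v]$ subject to \eqref{eq:feasible}. Let $\delta(k)$ be the same supremum over diagonal matrices. An empty supremum is taken to be $0$.

\begin{lemma}
\label{lem:converse}
Every assisted code for $\W_{G,\ell}$ with blocklength $N$ and $M\geq2k^N$ messages satisfies
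\[
P_{\mathrm e}\geq\frac18\exp\Big(-N\big(2\Lambda\,\delta^{\me}(k)+\log(4n^2k)\big)\Big).
\]
For unassisted codes, $\delta^{\me}(k)$ may be replaced by $\delta(k)$.
\end{lemma}

Plain averaging over pairs of codewords would not give this bound. A coordinate in which the code uses only the two ends of an edge separates about half of the pairs, even in a very sparse graph. The proof, in Appendix~\ref{app:converse}, removes such coordinates by conditioning the two codewords to have equal colors there. The conditioning costs at most $\log k$ per coordinate, which does not grow with $\Lambda$.

\begin{corollary}
\label{cor:gap}
Let $t\geq8$ and $2^t\leq K\leq n$ be integers. Set $k=K/2^t$ and $\ell=2^t\lceil\log_2n\rceil$, and choose a rational $R\in(\log k,\log k+1]$. The channel $\W_{G,\ell}$ has the following properties.
\begin{enumerate}
\item[(a)] If $G$ has a $K$-clique, then $E(R+1)\geq t2^t/8$.
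\item[(b)] If $\delta(k)\leq8\cdot2^{-t}$, then $E(R)\leq37\log n$.
\end{enumerate}
Moreover, for every $\phi$ satisfying \eqref{eq:phi}, there is a constant $C_\phi$ such that one call to a weak $\phi$-approximation of $E$ distinguishes the hypotheses of (a) and (b), provided that
\begin{equation}
\label{eq:condition}
t^{2+\beta}\geq C_\phi(\log n)^2 .
\end{equation}
The same statements hold for quantum cliques, $\delta^{\me}$, and $E^{\me}$.
\end{corollary}

\begin{proof}
We have $2^t\log n\leq\Lambda\leq2^{t+1}\log n$ and $2^t\leq L\leq3\cdot2^t\log n$.

For (a), take $\gamma=t\log2/(2\log K)\leq1/2$. Then
\[
(1-\gamma)\log K-\log2=\log k+(t/2-1)\log2\geq\log k+2\geq R+1 .
\]
Since $K\leq n$, Lemma~\ref{lem:direct} gives $E(R+1)\geq\frac{t\log2}{4}(2^t-1)-\log2\geq t2^t/8$.

For (b), note that $\lceil e^{NR}\rceil\geq2k^N$ for large $N$. Lemma~\ref{lem:converse} gives
\[
E(R)\leq32\log n+\log(4n^3)\leq37\log n .
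\]

In case (b), a weak approximation therefore outputs $\hat E\leq37\log n$. Consider case (a). Since $\log n\geq t\log2$, a large $C_\phi$ in \eqref{eq:condition} forces $t$, and hence $L$, to be large. Then \eqref{eq:phi} gives $\phi(L)=O(2^t\log(n)/t^{1+\beta})$, so
\[
\hat E\geq\frac{t2^t/8-1}{\phi(L)}=\Omega\Big(\frac{t^{2+\beta}}{\log n}\Big),
\]
with constants depending only on $\phi$ and $\beta$. For large $C_\phi$, this exceeds $38\log n$. The assisted case is identical.
\end{proof}

\section{Ruling Out Better Approximations}
\label{sec:lower}

It remains to find graphs for which the two cases of Corollary~\ref{cor:gap} are hard to tell apart. We bound $\delta$ by the density of subgraphs and $\delta^{\me}$ by the value of a game.

\subsection{Unassisted Codes}

\begin{lemma}
\label{lem:diagonal}
Let $2\leq K\leq n$, and give every vertex its own color. If every set of $K$ vertices has density at most $\nu$, then $\delta(k)\leq2\sqrt\nu\,(K/k+3)$.
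\end{lemma}

The proof is in Appendix~\ref{app:diagonal}.

\begin{theorem}
\label{thm:eth}
Assume ETH, and let $\phi$ satisfy \eqref{eq:phi} for some $\beta>0$. Then $E$ has no polynomial-time weak $\phi$-approximation, even for classical channels with positive rational transition probabilities.
\end{theorem}

\begin{proof}
Suppose that such an algorithm exists, and let $(G,K)$ be an instance of the problem in Lemma~\ref{lem:dks}. We may assume that $n$ is large. Choose an integer $t$ with
\[
2^{-4t}\geq n^{-1/(\log\log n)^{c_0}},\qquad t=\Theta\Big(\frac{\log n}{(\log\log n)^{c_0}}\Big).
\]
Then $t\geq8$ and \eqref{eq:condition} holds. In the sparse case, every set of $K$ vertices has density at most $2^{-4t}$.

If $K<2^t$, the sparse case forces $G$ to have no edges, so the instance is easy. Otherwise, put $k=K/2^t$. In the sparse case, Lemma~\ref{lem:diagonal} gives
\[
\delta(k)\leq2\cdot2^{-2t}(2^t+3)\leq8\cdot2^{-t}.
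\]
Thus Corollary~\ref{cor:gap} decides the instance. The channel has at most $n^3$ entries, each with $O(\ell)=O(n\log n)$ bits. The whole procedure takes polynomial time, contradicting Lemma~\ref{lem:dks}.
\end{proof}

\subsection{Assisted Codes}

Consider a free game with question set $\mathcal Q$ whose predicate is symmetric in the two players. Its \emph{graph}, as in \cite{FGLSS1996}, has vertex set $\mathcal Q\times\mathcal A$. Two vertices $(c,a)$ and $(c',a')$ are adjacent if $c\neq c'$ and the predicate accepts $(c,c',a,a')$. We color this graph by $\chi(c,a)=c$.

\begin{lemma}
\label{lem:rounding}
If such a game has $K$ questions and value at most $\nu$, where $\nu>0$, then its graph satisfies $\delta^{\me}(k)\leq4(K/k)^{3/4}\nu^{1/4}$.
\end{lemma}

A solution of \eqref{eq:feasible} describes players who choose their own questions by measuring a shared state. The second constraint limits how much they can favor particular questions. In Appendix~\ref{app:rounding}, we cut off the excess and obtain a valid strategy, with a loss that does not depend on the dimension. A related relaxation was rounded by Dinur, Steurer, and Vidick \cite{DSV2015} for projection games. The cut-off is a variant of the smoothing of Datta and Renner \cite{DattaRenner2009}.

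\begin{theorem}
\label{thm:uncomputable}
Let $\phi$ satisfy \eqref{eq:phi} for some $\beta>0$. The reliability function $E^{\me}$ of codes assisted by maximally entangled states has no weak $\phi$-approximation, even for classical channels with positive rational transition probabilities. In particular, no algorithm computes $E^{\me}(R)$ to additive error $1/2$ for all such channels and all rational $R>0$.
\end{theorem}

\begin{proof}
We use a weak $\phi$-approximation to decide the halting problem. We may assume that $\beta$, $C_\phi$, and $c_1$ are rational.

Given a Turing machine, compute the game of Lemma~\ref{lem:mip}. Let $\mathcal Q_0=\mathcal Q_1\cup\mathcal Q_2$ and $q=|\mathcal Q_0|\geq2$. Say that $(c,a)$ and $(c',a')$ \emph{conflict} if, in one of the two orders, the questions have positive probability and the tuple is rejected. Let $\mathfrak F$ be the free game on $\mathcal Q_0$ that accepts exactly when there is no conflict. Its predicate is symmetric.

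Put $\zeta=1/(2q^2)$, and compute an integer $h\geq1$ with $\exp(-c_1\zeta^3h/\log|\mathcal A|)\leq2^{-7}$. For an integer $t\geq8$, let $G$ be the graph of the $r$-fold repetition of $\mathfrak F$, where $r=ht$. This game has $K=q^r\geq2^t$ questions, and $G$ has $n=(q|\mathcal A|)^r$ vertices. Since $\log n$ is linear in $t$, we can compute a $t$ for which \eqref{eq:condition} holds. Fix it, and put $k=K/2^t$.

Suppose that the machine halts. For $c\in\mathcal Q_0^r$, assign the projection $P^{c_1}_{a_1}\otimes\dots\otimes P^{c_r}_{a_r}$ to each vertex $(c,a)$, and assign $0$ to the other vertices. This is a projective measurement. If $c\neq c'$ and $(c,a)\not\sim(c',a')$, then some round has a conflict, so the two projections have product zero. Hence $G$ has a quantum $K$-clique.

Suppose that the machine does not halt. A strategy for $\mathfrak F$ restricts to a strategy for the original game. It is therefore rejected with probability at least $1/2$ on some question pair that has positive probability in that game. In $\mathfrak F$, this pair is asked with probability $1/q^2$, so $\mathfrak F$ has value at most $1-\zeta$. By Lemma~\ref{lem:jpy}, the repeated game has value at most $2^{-7t}$. Lemma~\ref{lem:rounding} gives
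\[
\delta^{\me}(k)\leq4\cdot2^{3t/4}\cdot2^{-7t/4}=4\cdot2^{-t}.
\]

Corollary~\ref{cor:gap} now decides whether the machine halts, a contradiction. Finally, if an algorithm computed $e$ with $|e-E^{\me}(R)|\leq1/2$, then $\max\{0,e-1/2\}$ would satisfy \eqref{eq:approx} with $\phi\equiv1$.
\end{proof}

\section{Remarks}

The maximally entangled state matters in Lemma~\ref{lem:converse}. For a shared pure state with marginal $\rho$, the same argument loses a factor of $\Tr[\rho^2]/\lambda_{\max}(\rho)$, which can be arbitrarily small. We do not know whether Theorem~\ref{thm:uncomputable} holds when all shared states are allowed.

Two other questions remain open here. The first is whether the logarithmic gap between Theorem~\ref{thm:upper} and the lower bounds can be closed. The second is whether ETH in Theorem~\ref{thm:eth} can be weakened to $\mathrm P\neq\mathrm{NP}$. Our results also do not settle the complexity of the zero-error capacity: for a fixed graph with $\delta(k)>0$, Lemma~\ref{lem:converse} becomes trivial as $\ell\to\infty$.

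\appendix

\section{Proof of Lemma~\ref{lem:orders}}
\label{app:orders}

We first verify the scalar inequality
\begin{equation}
\label{eq:scalar}
z\log z-z+1\leq\big(2+\max\{0,\log z\}\big)(\sqrt z-1)^2,\qquad z>0 .
\end{equation}
Write $z=w^2$. For $w\geq1$, it reads $2(2w-1)\log w\leq(w-1)(3w-1)$. This follows from $\log w\leq(w^2-1)/(2w)$ and $(2w-1)(w+1)\leq w(3w-1)$. For $w\leq1$, it reads $2w^2\log w\leq(w-1)(3w-1)$. This follows from $\log w\leq2(w-1)/(w+1)$ and $4w^2\geq(w+1)(3w-1)$.

Fix $j$, and take eigendecompositions $\W(1)=\sum_i\lambda_iu_iu_i^*$ and $\W(j)=\sum_l\mu_lv_lv_l^*$. Let $w_{il}=|u_i^*v_l|^2$ and $z_{il}=\lambda_i/\mu_l\leq e^L$. Both $(\lambda_iw_{il})$ and $(\mu_lw_{il})$ are probability distributions. Put $h_j=1-\Tr[\W(1)^{1/2}\W(j)^{1/2}]$. Jensen's inequality and \eqref{eq:scalar} give
\begin{align*}
\frac{1-\alpha}{\alpha}D_\alpha(\W(j)\|\W(1))
&=-\frac1\alpha\log\sum_{i,l}\lambda_iw_{il}z_{il}^{-\alpha}
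\leq\sum_{i,l}\lambda_iw_{il}\log z_{il}\\
&=\sum_{i,l}\mu_lw_{il}(z_{il}\log z_{il}-z_{il}+1)\\
&\leq(L+2)\sum_{i,l}w_{il}\big(\sqrt{\lambda_i}-\sqrt{\mu_l}\big)^2=2(L+2)h_j .
\end{align*}
Taking $Q=\W(1)$ in the first expression in \eqref{eq:capacity} yields $\frac{1-\alpha}{\alpha}C_\alpha\leq2(L+2)\max_jh_j$. Taking $p$ uniform on $\{1,j\}$ in the second yields $C_{1/2}\geq-\log(1-h_j/2)\geq h_j/2$. The lemma follows. \qed

\section{Proof of Lemma~\ref{lem:direct}}
\label{app:direct}

Let $\{P^c_u\}$ be a quantum $K$-clique on $\mathbb C^b$. We first send a symbol $c\in[K]$ with one channel use and one maximally entangled state. The sender measures $\{(P^c_u)^{\mathsf T}\}_u$ and transmits the outcome $u$. The receiver's register is then supported on the range of $P^c_u$.

For an output $y$, set $\Pi^c_y=\sum_{u:\,y\in S_u}P^c_u$. If $y\in S_u\cap S_v$, then $u\not\sim v$. Hence $\Pi^1_y,\dots,\Pi^K_y$ are mutually orthogonal projections. The receiver completes them to a measurement and applies it. He recovers $c$ whenever $y\in S_u$. Whatever $u$ is, this event fails with probability $(d-n)\eta/Z\leq n\eta\leq1$.

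A Hamming ball of radius $\gamma N$ in $[K]^N$ has at most $2^NK^{\gamma N}$ points. Greedy selection therefore gives at least $K^{(1-\gamma)N}2^{-N}\geq e^{NR}$ words with pairwise distances greater than $\gamma N$. Send their symbols as above, using a fresh entangled state for each symbol, and decode to a nearest word. An error requires more than $\gamma N/2$ failures. The failures are independent, so $P_{\mathrm e}\leq2^N(n\eta)^{\gamma N/2}$. This is the claimed exponent. If $b=1$, the code is unassisted. \qed

\section{Proof of Lemma~\ref{lem:converse}}
\label{app:converse}

Fix a code. Draw $(m,x,m',x')$ with probability
\[
\frac{\Tr[A^m_xA^{m'}_{x'}]}{bM^2}.
\]
These numbers are non-negative. Since $\sum_xA^m_x=I$, they form a probability distribution under which $m$ and $m'$ are independent and uniform. Let $T$ be the number of coordinates $i$ with $x_i\sim x'_i$.

\paragraph{Step 1: From the error probability to pairs of codewords.}
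Let $e_m=1-\Tr[\omega_mD_m]$. By \eqref{eq:state}, $\omega_m\leq I/b$. For $m\neq m'$, we have $\Tr[\omega_{m'}D_m]\leq e_{m'}$, and so
\begin{align*}
\Tr[\omega_m\omega_{m'}]=\norm{\omega_m^{1/2}\omega_{m'}^{1/2}}_2^2
&\leq2\norm{\omega_m^{1/2}(I-D_m)\omega_{m'}^{1/2}}_2^2+2\norm{\omega_m^{1/2}D_m\omega_{m'}^{1/2}}_2^2\\
&\leq\frac2b\Big(\Tr[\omega_m(I-D_m)^2]+\Tr[\omega_{m'}D_m^2]\Big)\leq\frac2b(e_m+e_{m'}).
\end{align*}
By \eqref{eq:channel}, $\Tr[\W(u)\W(v)]$ is at least $Z^{-2}$ if $u\not\sim v$, and at least $\eta Z^{-2}$ if $u\sim v$. Summing over the pairs of messages and expanding \eqref{eq:state}, we obtain
\begin{equation}
\label{eq:pairs}
4P_{\mathrm e}\geq\frac{b}{M^2}\sum_{m\neq m'}\Tr[\omega_m\omega_{m'}]
\geq(2n)^{-2N}\,\mathbb E\big[\mathbf 1_{\{m\neq m'\}}\,\eta^T\big].
\end{equation}

\paragraph{Step 2: Conditioning on agreement.}
For $S\subseteq[N]$, let $F_S$ be the event that $\chi(x_i)=\chi(x'_i)$ for all $i\in S$. Choose $S$ to maximize $k^{|S|}\Pr[F_S]$. Comparing with the empty set and with $S\cup\{j\}$ gives
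\begin{equation}
\label{eq:spread}
\Pr[F_S]\geq k^{-N},\qquad
\Pr\big[\chi(x_j)=\chi(x'_j)\,\big|\,F_S\big]\leq\frac1k\quad\forall j\notin S .
\end{equation}
Fix $j\notin S$. Define block-diagonal matrices, with one block for each tuple of colors $z=(z_i)_{i\in S}$, by
\[
Q_u=\frac{1}{\sqrt{bM^2\Pr[F_S]}}\ \bigoplus_z\ \sum_m\ \sum_{\substack{x:\ x_j=u,\\ \chi(x_i)=z_i\ \forall i\in S}}A^m_x .
\]
They are positive semidefinite, and $\Tr[Q_uQ_v]=\Pr[x_j=u,\ x'_j=v\mid F_S]$. By \eqref{eq:spread}, they satisfy \eqref{eq:feasible}. Hence $\Pr[x_j\sim x'_j\mid F_S]\leq\delta^{\me}(k)$. For $j\in S$, this probability is zero, because vertices of the same color are non-adjacent. Therefore,
\[
\mathbb E[T\mid F_S]\leq N\delta^{\me}(k).
\]
If $b=1$, the matrices $Q_u$ are diagonal, and we may use $\delta(k)$ from here on.

\paragraph{Step 3: Removing equal messages.}
By \eqref{eq:spread}, $\Pr[m=m'\mid F_S]\leq k^N/M\leq1/2$. Thus the event $F=F_S\cap\{m\neq m'\}$ satisfies
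\[
\Pr[F]\geq\tfrac12k^{-N},\qquad\mathbb E[T\mid F]\leq2N\delta^{\me}(k).
\]
By Jensen's inequality,
\[
\mathbb E\big[\mathbf 1_{\{m\neq m'\}}\,\eta^T\big]\geq\Pr[F]\,\eta^{\mathbb E[T\mid F]}\geq\tfrac12k^{-N}\exp\big(-2N\Lambda\,\delta^{\me}(k)\big).
\]
Substituting this into \eqref{eq:pairs} proves the lemma. \qed

\section{Proof of Lemma~\ref{lem:diagonal}}
\label{app:diagonal}

Let $H$ be the adjacency matrix of $G$, and let $s=\lfloor K/2\rfloor\geq K/3$. Every $K\times K$ principal submatrix of $H$ has Frobenius norm at most $\sqrt\nu K$. Hence $f^{\mathsf T}Hg\leq\sqrt\nu K\norm f_2\norm g_2$ whenever $f$ and $g$ each have at most $s$ nonzero entries.

Let $p\in\mathbb R^n$ be non-negative. As is standard in sparse recovery, sort its entries in decreasing order and cut them into consecutive blocks of size $s$; the last block may be shorter. This writes $p=p_1+p_2+\cdots$. Every entry of $p_{i+1}$ is at most $\norm{p_i}_1/s$, so $\norm{p_{i+1}}_2\leq\norm{p_i}_1/\sqrt s$. It follows that
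\[
p^{\mathsf T}Hp\leq\sqrt\nu K\Big(\sum_i\norm{p_i}_2\Big)^2
\leq\sqrt\nu K\Big(\norm p_2+\frac{\norm p_1}{\sqrt s}\Big)^2
\leq2\sqrt\nu\,\big(K\norm p_2^2+3\norm p_1^2\big).
\]

Now let diagonal matrices $Q_u$ satisfy \eqref{eq:feasible}. For each diagonal position $l$, apply this inequality to $p^{(l)}=(Q_u[l,l])_{u\in[n]}$, and sum over $l$. The left sides add up to $\sum_{u\sim v}\Tr[Q_uQ_v]$. The constraints say that $\sum_l\norm{p^{(l)}}_1^2=1$ and $\sum_l\norm{p^{(l)}}_2^2\leq1/k$. The lemma follows. \qed

\section{Proof of Lemma~\ref{lem:rounding}}
\label{app:rounding}

Let the matrices $Q_u$, $u=(c,a)$, satisfy \eqref{eq:feasible}. Put $Q_c=\sum_aQ_{(c,a)}$, $Q=\sum_cQ_c$, and $\kappa=K/k$. Restricting to the support of $Q$, we may assume that $Q$ is invertible. The constraints read
\[
\Tr[Q^2]=1,\qquad\sum_c\Tr[Q_c^2]\leq\frac\kappa K .
\]
We must bound $w\coloneqq\sum_{u\sim v}\Tr[Q_uQ_v]=\sum_{u\sim v}\norm{Q_u^{1/2}Q_v^{1/2}}_2^2$.

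\paragraph{Step 1: Cutting off the excess.}
For $\lambda>0$, set $B=\lambda Q/K$ and $\Delta_c=(Q_c-B)_+$. Then $Q_c\leq B+\Delta_c$ and $\Tr[\Delta_c(Q_c-B)]=\Tr[\Delta_c^2]$. Hence
\[
\Tr[\Delta_cB]=\Tr[\Delta_cQ_c]-\Tr[\Delta_c^2]\leq\tfrac14\Tr[Q_c^2],
\]
and so $\sum_c\Tr[\Delta_cQ]\leq\kappa/(4\lambda)$. For $u=(c,a)$, define
\[
X_u=B(B+\Delta_c)^{-1}Q_u^{1/2},\qquad Y_u=\Delta_c(B+\Delta_c)^{-1}Q_u^{1/2}.
\]
Then $X_u+Y_u=Q_u^{1/2}$. For every $c$, the bound $Q_c\leq B+\Delta_c$ gives
\begin{equation}
\label{eq:blocks}
\sum_aX_{(c,a)}X_{(c,a)}^*\leq B(B+\Delta_c)^{-1}B\leq B,\qquad
\sum_aY_{(c,a)}Y_{(c,a)}^*\leq\Delta_c(B+\Delta_c)^{-1}\Delta_c\leq\Delta_c .
\end{equation}
Summing over $c$, we get
\begin{equation}
\label{eq:sums}
\sum_uX_uX_u^*\leq\lambda Q,\qquad\sum_u\Tr[Y_uY_u^*Q]\leq\frac{\kappa}{4\lambda}.
\end{equation}

Define $B'$, $X'_u$, and $Y'_u$ in the same way, with $\lambda^2$ in place of $\lambda$. We have
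\begin{equation}
\label{eq:split}
Q_u^{1/2}Q_v^{1/2}=X_u^*X'_v+Y_u^*Q_v^{1/2}+X_u^*Y'_v .
\end{equation}
By \eqref{eq:sums} and its primed version,
\begin{equation}
\label{eq:errors}
\sum_{u,v}\norm{Y_u^*Q_v^{1/2}}_2^2\leq\frac{\kappa}{4\lambda},\qquad
\sum_{u,v}\norm{X_u^*Y'_v}_2^2\leq\lambda\sum_v\Tr[Y'_v(Y'_v)^*Q]\leq\frac{\kappa}{4\lambda}.
\end{equation}

\paragraph{Step 2: The main term is a strategy.}
Set
\[
F_u=B^{-1/2}X_uX_u^*B^{-1/2},\qquad F'_v=(B')^{-1/2}X'_v(X'_v)^*(B')^{-1/2}.
\]
By \eqref{eq:blocks}, $\sum_aF_{(c,a)}\leq I$ and $\sum_aF'_{(c,a)}\leq I$ for every $c$. Let the players share $\psi=\sum_{i,j}Q[i,j]\,e_i\otimes e_j$, which is a unit vector because $\Tr[Q^2]=1$. On question $c$, the first player measures $\{F_{(c,a)}\}_a$ and the second measures $\{(F'_{(c,a)})^{\mathsf T}\}_a$. Each adds the missing part of the identity to an arbitrary answer, which can only increase the acceptance probability. Since
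\[
\norm{X_u^*X'_v}_2^2=\frac{\lambda^3}{K^2}\Tr[QF_uQF'_v]
=\frac{\lambda^3}{K^2}\,\psi^*\big(F_u\otimes(F'_v)^{\mathsf T}\big)\psi ,
\]
and adjacent pairs are accepted, the bound on the value gives
\begin{equation}
\label{eq:main}
\sum_{u\sim v}\norm{X_u^*X'_v}_2^2\leq\lambda^3\nu .
\end{equation}

\paragraph{Step 3: Choosing the threshold.}
Apply the triangle inequality to \eqref{eq:split}, in the direct sum over adjacent pairs. By \eqref{eq:errors} and \eqref{eq:main},
\[
\sqrt w\leq\sqrt{\lambda^3\nu}+\sqrt{\kappa/\lambda}.
\]
Taking $\lambda=(\kappa/\nu)^{1/4}$ yields $w\leq4\kappa^{3/4}\nu^{1/4}$. \qed

\end{document}
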